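\documentclass[11pt]{article}
\usepackage{latexsym,amsmath}
\newcommand{\inn}{\mathbf{in}}
\newcommand{\out}{\mathbf{out}}
\newcommand{\lar}{\leftarrow}
\newcommand{\cln}{\!:\!}
\newcommand{\T}{{\cal T}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\tg}{\mathit{end}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Repeated revision by annotated programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An annotated revision program can revise its own output, and so it defines a directed graph on annotated databases. We describe these graphs for finite sets of atoms and nontrivial lattices of annotations. Under the semantics of Marek, Pivkina and Truszczy\'nski, the finite sets of s-models closed under revision form, apart from loops, exactly the semi-transitive digraphs. Their underlying graphs are therefore exactly the word-representable graphs. With $n$ atoms, the number of rounds needed to reach a reachable database is, in the worst case, exactly $n\lambda+1$, where $\lambda$ is an explicit (possibly infinite) invariant of the lattice. Fitting's semantics is known to be the same on linear lattices. We show that on every other lattice it realizes all finite digraphs without loops and 2-cycles. On a fixed finite non-linear lattice with $c$ intervals it needs $\Theta(c^n)$ rounds in the worst case, and reachability of a consistent model is PSPACE-complete rather than NP-complete.
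\end{abstract}

\section{Introduction}

Revision programs, introduced by Marek and Truszczy\'nski \cite{mt}, are sets of rules that tell which atoms should be in a database and which should be out. Their semantics assigns to a database its {\em justified revisions}. Each of these is a model of the program, and a model has no justified revision but itself. Thus, applying the program a second time has no effect.

Fitting \cite{fit} extended the formalism by annotating atoms with elements of a lattice. Marek, Pivkina and Truszczy\'nski \cite{mpt} noticed that his revisions, called {\em $F$-justified}, may violate the program, and they changed the definition. Their justified revisions are models of a special kind, called {\em s-models}. They also proved that the two semantics agree exactly when the lattice is linear.

With annotations, a second application of the program matters under both semantics. An $F$-justified revision that violates the program calls for another round. An inconsistent s-model may have justified revisions other than itself. So a program can first create a contradiction and later remove it.

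\begin{example}{\rm
Take annotations from $[0,1]$ and consider the program
\[
\begin{array}{ll}
(\inn(a)\cln1)\lar(\inn(a)\cln1),&(\out(a)\cln1)\lar(\inn(a)\cln1),\\
(\out(a)\cln1)\lar(\out(a)\cln1),\quad&(\inn(a)\cln0.5)\lar(\out(a)\cln0.5).
\end{array}
\]
A database is a pair giving the evidence for and against $a$. Starting from $\pr{1,0}$, the only revisions that change anything are
\[
\pr{1,0}\to\pr{1,1}\to\pr{0.5,1}\to\pr{0.5,0.5}.
\]
A consistent model is reached in three rounds, and no sooner. We will see that no program with one atom over $[0,1]$ can require four.
}\eop\end{example}

The goal of this paper is to determine what repeated revision by a fixed program can do, and how long it takes. The closest earlier results are in \cite{mpt}: revisions of a model lie below it in the knowledge ordering, a consistent model admits no change, and an inconsistent one may have incomparable revisions. We are not aware of an earlier study of longer sequences of annotated revisions. Later work on unannotated programs, such as \cite{ct}, concerns a single repair of a two-valued database.

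Here is an outline of the results. The set of atoms is always finite, and the lattice has at least two elements. Section \ref{prelim} recalls the two semantics.

In Section \ref{graphs} we characterize, for both semantics and every lattice, the finite digraphs that occur as sets of databases closed under revision. Among s-models, justified revision obeys exactly the laws of a {\em semi-transitive orientation}. Halld\'orsson, Kitaev and Pyatkin \cite{hkp} introduced this notion for an unrelated purpose, to describe the alternation of letters in words. Outside the s-models, Fitting's semantics over a non-linear lattice obeys only one law: a change cannot be undone in the next round.

In Section \ref{rounds} we show that the worst-case number of rounds of justified revision on $n$ atoms is exactly $n\lambda+1$. The invariant $\lambda$ is defined from the prime filters of the lattice and does not depend on the complement. It equals $2$ for $[0,1]$, and $k$ for the lattice of sets of $k$ experts.

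In Section \ref{fitting} we show that repetition is not an efficient cure for the defect of Fitting's semantics. On a finite non-linear lattice with $c$ intervals the worst-case number of rounds is $\Theta(c^n)$. For a fixed number $k\geq2$ of experts, this is $\Theta(3^{kn})$ rounds in place of $kn+1$. We also determine the complexity of reaching a consistent model for every fixed finite lattice.

\section{Preliminaries}\label{prelim}

We begin with an example in which Fitting's revision never settles.

\begin{example}{\rm
Let annotations be subsets of $\{p,q\}$, and consider the following rules for $i=0,1,2$, with indices taken modulo 3:
\[
(\inn(a_{i+1})\cln\{q\})\lar(\inn(a_i)\cln\{p,q\}),\qquad
(\out(a_{i-1})\cln\{q\})\lar(\inn(a_i)\cln\{p,q\}).
\]
Suppose that both experts accept two of the atoms, while $p$ accepts and $q$ rejects the third. The only $F$-justified revision is the same database with the indices rotated (Lemma \ref{flow}). The process cycles without meeting a model.
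}\eop\end{example}

We now recall the definitions of \cite{mpt}. Let $U$ be a finite set of atoms. Let $\T$ be a complete infinitely distributive lattice with bounds $0\neq1$ and an order-reversing involution $\alpha\mapsto\bar\alpha$. A {\em valuation} maps $U$ to $\T^2$. Pairs and valuations are ordered componentwise by the knowledge ordering $\leq$, with meet $\otimes$ and join $\oplus$. We put $-\pr{\alpha,\beta}=\pr{\bar\beta,\bar\alpha}$ and call $B$ {\em consistent} if $B\leq-B$. The result of applying a change $C$ to $B$ is
\[
B*C=(B\otimes-C)\oplus C.
\]
The values $\bot=\pr{0,0}$, $\tv=\pr{1,0}$, $\fv=\pr{0,1}$ and $\top=\pr{1,1}$ are called {\em crisp}. We write $V_\bot$ and $V_\top$ for the least and the greatest valuation.

If $B(a)=\pr{\alpha,\beta}$, then $B$ satisfies $(\inn(a)\cln\gamma)$ when $\gamma\leq\alpha$, and $(\out(a)\cln\gamma)$ when $\gamma\leq\beta$. A rule has one such expression as its head and a finite list of them, its {\em premises}, as its body. A program $P$ is a set of rules. The valuation $T_P(B)$ is the least one satisfying the heads of all rules whose bodies $B$ satisfies. The operator $T_P$ is monotone. We call $B$ a {\em model} if $T_P(B)\leq B$, and an {\em s-model} if also $B\leq T_P(B)\oplus-T_P(B)$.

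We let $a\cln\pr{\alpha,\beta}$ stand for the two expressions $(\inn(a)\cln\alpha)$ and $(\out(a)\cln\beta)$. A valuation $C$ written inside a rule stands for all the expressions $a\cln C(a)$. Several expressions in a head abbreviate several rules with the same body.

The next definition restates Definitions 4.1--4.3 of \cite{mpt}, with the reducts unfolded.

\begin{definition}
Let $I$ and $R$ be valuations. A rule {\em survives} if $R$ satisfies its body. A valuation $C$ is {\em closed} if it satisfies the head of each surviving rule whose premises are all available. Here a premise is {\em available}
\begin{itemize}
\item[(J)] if it is satisfied by $I\oplus C$, in the semantics of \cite{mpt};
\item[(F)] if it is satisfied by $I$ or by $C$, in the semantics of \cite{fit}.
\end{itemize}
The least closed valuation $C$ is the {\em necessary change}. If $R=I*C$, then $R$ is a {\em justified revision} of $I$ in case (J), and an {\em $F$-justified revision} of $I$ in case (F).
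\end{definition}

A surviving rule {\em fires} if its premises are available for the necessary change. That change is the join of the heads of the rules that fire. For linear $\T$, conditions (J) and (F) are equivalent. A {\em run} of $k$ rounds is a sequence $B_0,\ldots,B_k$ in which each term after the first is a revision of the preceding one.

The following lemma is essentially contained in Section 5 of \cite{mpt}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $R$ is a justified revision of $I$, then $R=I*T_P(R)$. Any $R$ satisfying this equation is an s-model.
\item In both semantics, the revisions of a model $I$ are exactly the valuations $R\leq I$ such that $R=I*T_P(R)$.
\item In both semantics, $R$ is a revision of itself if and only if it is an s-model.
\end{enumerate}
\end{lemma}
Proof. (1) Since $R\leq I\oplus C$, all surviving rules fire, so $C=T_P(R)$. Also, $C\leq I*C\leq C\oplus-C$.

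(2) A model $I$ is closed, so $C\leq I$, and each revision satisfies $R\leq I\oplus C=I$. For any $R\leq I$ all surviving rules fire, so $C=T_P(R)$.

(3) For $I=R$ we have $C=T_P(R)$. By distributivity, $R*C=(R\oplus C)\otimes(C\oplus-C)$, and this equals $R$ exactly when $C\leq R\leq C\oplus-C$.\eop

We will compute with the classical representation of De Morgan lattices by prime filters \cite{br}. Recall that $\alpha\leq\beta$ if and only if every prime filter containing $\alpha$ contains $\beta$. If $x$ is a prime filter, then so is $x^*=\{\beta:\bar\beta\notin x\}$, and $x\mapsto x^*$ is an order-reversing involution.

A {\em site} is a pair $s=(a,x)$, where $a\in U$ and $x$ is a prime filter of $\T$. We put $(a,x)\leq(b,y)$ if $a=b$ and $x\subseteq y$. For $B(a)=\pr{\alpha,\beta}$, define a set of {\em signs} $B[s]\subseteq\{\inn,\out\}$ by
\[
\inn\in B[s]\iff\alpha\in x,\qquad \out\in B[s]\iff\beta\in x^*.
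\]
We say that $B[s]$ is {\em full} if it contains both signs.

\begin{lemma}\label{sites}
\begin{enumerate}
\item $B\leq B'$ if and only if $B[s]\subseteq B'[s]$ for all sites $s$.
\item $(B*C)[s]$ equals $C[s]$ if $C[s]\neq\emptyset$, and $B[s]$ otherwise.
\item $B$ is consistent if and only if no $B[s]$ is full.
\item The sites where $B$ has the sign $\inn$ form an up-set, and those where it has the sign $\out$ form a down-set.
\end{enumerate}
\end{lemma}
Proof. Parts (1) and (4) follow from the facts just recalled. At each site, $\otimes$ and $\oplus$ act as intersection and union. The operation $-$ exchanges the empty and the full set and fixes the singletons. This gives (2) and (3).\eop

\section{Graphs of revisions}\label{graphs}

Our digraphs may have loops but have no parallel arcs.

\begin{definition}
A finite digraph $G$ is {\em realizable} over $\T$ if there are a finite program and distinct valuations $R_v$, one for each vertex $v$, such that the justified revisions of each $R_u$ are exactly the $R_v$ with $u\to v$ in $G$. With $F$-justified revisions in place of justified ones, $G$ is {\em $F$-realizable}.
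\end{definition}

Following \cite{hkp}, and ignoring loops, we call a digraph {\em semi-transitive} if it is acyclic and every directed path $v_0\to\cdots\to v_k$ with $v_0\to v_k$ satisfies $v_i\to v_j$ for all $i<j$.

\begin{theorem}\label{shape}
Let $G$ be a finite digraph and let $L$ be the set of its vertices that have loops.
\begin{enumerate}
\item For every $\T$, $G$ is realizable if and only if $L$ induces a semi-transitive digraph and every arc ends in $L$.
\item For every non-linear $\T$, $G$ is $F$-realizable if and only if $L$ induces a semi-transitive digraph, every arc that starts in $L$ ends in $L$, and no two distinct vertices are joined by arcs in both directions.
\end{enumerate}
\end{theorem}
Proof. $(\Rightarrow)$ By Lemma \ref{basic}, $L$ consists of the vertices that are s-models, and the conditions on the ends of arcs hold. Arcs between s-models descend in $\leq$, so $L$ has no cycles other than loops.

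Let $B_0,\ldots,B_k$ be a run of s-models in which $B_k$ is also a revision of $B_0$, and let $i<j$. Since $B_j\leq B_i$, it suffices to check that $B_j=B_i*T_P(B_j)$ at each site $s$. If $T_P(B_j)[s]\neq\emptyset$, this follows from $B_j=B_j*T_P(B_j)$. Otherwise $T_P(B_k)[s]=\emptyset$ by monotonicity, so $B_k[s]=B_0[s]$. As the run descends, all its terms agree at $s$, and the equation holds again.

Finally, let $I$ and $R$ be $F$-justified revisions of each other, say $R=I*C$ and $I=R*C'$. Put $K=T_P(I\otimes R)$. Rules whose bodies hold in both $I$ and $R$ fire in both directions, so $K\leq C\leq R$ and $K\leq C'\leq I$. Since $K\leq I$, every premise satisfied by $K$ is satisfied by $I$. Hence $K$ is closed for the pair $I,R$, and $C=K$. Symmetrically, $C'=K$. Thus $I=(I*K)*K=I*K=R$.

\medskip
$(\Leftarrow)$ One construction serves for both parts. For part (1) put $p=0$ and $r=1$. For part (2) let $p,r\in\T$ be incomparable.

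Add to $G$ a loopless vertex $\omega$, with an arc $u\to\omega$ from each loopless $u$ that has an incoming arc. In part (1) no arcs are added. Write $v\preceq w$ if $v=w$, or if $w\in L$ and $v$ is reachable from $w$. This is a partial order in which each loopless vertex is comparable only with itself.

\medskip
{\em Step 1: data atoms.} Take an atom $a_v$ for each vertex $v$, and an atom $b_{xy}$ for each pair $y\prec x$ with no arc $x\to y$. For each vertex $w$, define crisp valuations $D_w$ and $C_w$ of these atoms:
\[
D_w(a_v)=C_w(a_v)=\begin{cases}\top&\text{if }v\preceq w,\\ \tv&\text{otherwise,}\end{cases}
\]
\[
D_w(b_{xy})=\begin{cases}\top&\text{if }x\preceq w,\\ \tv&\text{otherwise,}\end{cases}
\qquad
C_w(b_{xy})=\begin{cases}\bot&\text{if }w\preceq y,\\ D_w(b_{xy})&\text{otherwise.}\end{cases}
\]
Both are monotone in $w$, and the $D_w$ are distinct. The equation
\begin{equation}\label{data}
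D_u*C_w=D_w
\end{equation}
fails exactly when some atom $b_{xy}$ has $w\preceq y\prec x\preceq u$. So it holds whenever $u\notin L$. If $u\in L$ and $w\preceq u$, it holds if and only if $u\to w$. Indeed, when that arc is present, semi-transitivity excludes such an atom. When it is absent, $b_{uw}$ is one.

\medskip
{\em Step 2: tokens.} Let $E^*$ consist of the loops and of the arcs that start outside $L$. Write $\tg(e)$ for the end of an arc $e$, and put
\[
S_w=\{e\in E^*: e\text{ starts at }w\text{, or }\tg(e)\preceq w\}.
\]
If $w\in L$, then $S_w=\{e\in E^*:\tg(e)\preceq w\}$. If $w\notin L$, then $S_w$ is the set of arcs incident with $w$. In particular, $S_w$ is monotone in $w$.

For each $e\in E^*$ take an atom $\tau_e$, which will have one of the values $\off=\pr{p,\bar p}$ and $\on=\pr{p\vee r,\bar p}$. For either value $\delta$,
\[
\delta*\pr{0,\bar p}=\off,\qquad \delta*\pr{r,\bar p}=\on.
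\]
Let $R_w$ extend $D_w$ by giving $\tau_e$ the value $\on$ for $e\in S_w$, and $\off$ otherwise. Let $K_w$ extend $C_w$ by giving $\tau_e$ the value $\pr{r,\bar p}$ for $e\in S_w$, and $\pr{0,\bar p}$ otherwise. Let $K$ be $\tv$ on all $a_v$, $\bot$ on all $b_{xy}$, and $\pr{0,\bar p}$ on all tokens. Then $K\leq K_w$, and $K_w$ is monotone in $w$. Consider the program
\[
K\lar\ ,\qquad\qquad K_{\tg(e)}\lar(\inn(\tau_e)\cln p\vee r)\quad(e\in E^*).
\]

Let $R$ be a candidate revision of $R_u$. Let $S$ be the set of those $e$ whose premise $R$ satisfies, and put $A=\{\tg(e):e\in S_u\cap S\}$. We claim that the necessary change is $K\oplus\bigoplus_{v\in A}K_v$. The rules for $e\in S_u\cap S$ certainly fire. In part (2) no other rule with a premise does, because $r\not\leq p$ and $p\not\leq r$ mean that neither $\off$ nor the change satisfies a premise. In part (1) the change may make available the premise for some $e\in S_v$ with $v\in A$. But then $v\in L$, so $K_{\tg(e)}\leq K_v$ and nothing is added. This proves the claim.

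Suppose now that $R$ is a revision whose data part is $D_w$, where $w\neq\omega$. Its values on the atoms $a_v$ show that $w$ is the greatest element of $A$. So the change is $K_w$, and $R=R_w$. Moreover, $R_w$ is a revision of $R_u$ if and only if (\ref{data}) holds and $w$ is the greatest element of
\[
A_{uw}=\{\tg(e):e\in S_u\cap S_w\}.
\]
For $u,w\neq\omega$, we check that this is equivalent to $u\to w$.
\begin{itemize}
\item Let $u\in L$. Then $w\in A_{uw}$ implies $w\preceq u$. If $w\preceq u$, then $A_{uw}=\{v:v\preceq w\}$, and Step 1 applies.
\item Let $u\notin L$ and $w\in L$. Then $A_{uw}=\{v\preceq w:u\to v\}$.
\item Let $u,w\notin L$ be distinct. Then $S_u\cap S_w$ consists of the arcs between $u$ and $w$, and there is at most one.
\item Let $u=w\notin L$. If $u\in A_{uu}$, then $\omega\in A_{uu}$, so $u$ is not the greatest element.
\end{itemize}

{\em Step 3: guards.} It remains to remove the revisions with other data parts, all of which are crisp. For each crisp valuation $H$ of the data atoms that is not a $D_w$ with $w\neq\omega$, add an atom $g_H$. Give it the value $\top$ in every $R_w$, and add the rules
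\[
(\inn(g_H)\cln1)\lar g_H\cln\top,\ H,\qquad\quad
(\out(g_H)\cln1)\lar g_H\cln\top,\ H'\quad(H'>H\text{ crisp}).
\]
They do not affect the change on the old atoms. In any revision of $R_u$, the atom $g_H$ has the value $\top$. Otherwise no rule for $g_H$ would survive, and its value would remain $\top$ after all.

So take a revision for the program of Step 2, with data part $D$, and extend it by $\top$ on the guards. Both $D_u$ and the change on the data atoms are crisp, and $D$ lies below their join. Hence all surviving guard rules fire, in either semantics. The change at $g_H$ is $\bot$ if $D\not\geq H$, it is $\tv$ if $D=H$, and it is $\top$ if $D>H$. Thus $g_H$ keeps the value $\top$ exactly when $D\neq H$. The guards therefore remove precisely the unwanted revisions.\eop

A graph is {\em word-representable} if there is a word containing all its vertices in which two letters alternate exactly when they are adjacent. By \cite[Theorem 3]{hkp}, these are the graphs that have a semi-transitive orientation. The first half of our proof applies to any set of s-models, closed under revision or not. So we obtain the following result.

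\begin{corollary}
Take a finite set of s-models of a program, and join two of them when one is a justified revision of the other. For every $\T$, the graphs obtained in this way are exactly the word-representable graphs. Each of them is obtained from a set closed under revision.
\end{corollary}

For instance, every 3-colorable graph occurs, the wheel with five spokes never does, and it is NP-complete to decide whether a given graph occurs. The corresponding facts on word-representable graphs can be found in \cite{hkp}.

\section{The number of rounds}\label{rounds}

Runs of justified revisions can descend forever. Over $[0,1]$, the program of all rules $(l\cln\alpha)\lar(l\cln\alpha)$ lets $\pr{1,\beta}$ be revised to $\pr{1,\beta'}$ for any $\beta'<\beta$. We therefore measure shortest runs.

\begin{definition}
Let $d_\T(n)$ be the supremum of the numbers of rounds in shortest runs of justified revisions between two valuations, over all programs on $n$ atoms and all pairs joined by a run. Define $d^F_\T(n)$ in the same way for $F$-justified revisions.

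Let $\lambda(\T)$ be the supremum of those $m$ for which $\T$ has distinct prime filters $x_1,\ldots,x_m$ such that $x_i$ and $x_j$ are incomparable whenever $|i-j|\geq2$.
\end{definition}

Such a sequence is a disjoint union of fences. Its odd-numbered terms form an antichain, and so do its even-numbered terms. Hence $\lambda(\T)$ lies between the width of the poset of prime filters and twice that width. It is $1$ for the two-element lattice, $2$ for all other linear lattices, and $k$ for the subsets of a $k$-element set.

\begin{theorem}\label{depth}
For every $\T$ and every $n\geq1$,
\[
d_\T(n)=n\lambda(\T)+1.
\]
Moreover, for each integer $m$ with $1\leq m\leq\lambda(\T)$, there are a finite program on $n$ atoms and a consistent valuation from which a consistent model can be reached in $nm+1$ rounds, but not in fewer.
\end{theorem}
Proof. {\em Upper bound.} Let $B_0,\ldots,B_k$ be a shortest run between its endpoints. Put $C_i=T_P(B_i)$ for $1\leq i\leq k$, and $C_{k+1}=V_\bot$. By Lemma \ref{basic}, we have $B_i=B_{i-1}*C_i$ and $B_1\geq\cdots\geq B_k$. Hence $C_1\geq\cdots\geq C_{k+1}$.

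For $2\leq i\leq k$ we have
\[
B_{i-1}*C_{i+1}\neq B_i*C_{i+1}.
\]
For $i=k$ this says that $B_{k-1}\neq B_k$. For $i<k$, equality would make $B_{i+1}$ a revision of the model $B_{i-1}$, and the run could be shortened.

Choose a site $s_i$ at which the two sides differ. Then $C_{i+1}[s_i]=\emptyset$, and $B_i[s_i]$ is a proper subset of $B_{i-1}[s_i]$. It follows that $C_i[s_i]$ is nonempty, and hence so is $C_{i-1}[s_i]$. These two sets therefore equal $B_i[s_i]$ and $B_{i-1}[s_i]$, respectively. Consequently, $C_h[s_i]$ is full for $h<i$, a singleton for $h=i$, and empty for $h>i$.

In particular, the sites $s_2,\ldots,s_k$ are distinct. If $j\geq i+2$, then $C_{i+1}$ is empty at $s_i$ and full at $s_j$. By Lemma \ref{sites}(4), these two sites are incomparable. So each atom occurs in at most $\lambda(\T)$ of the sites, and $k-1\leq n\lambda(\T)$.

\medskip
{\em Lower bound.} Take $x_1,\ldots,x_m$ as in the definition of $\lambda(\T)$. Pick an element from each nonempty difference $x_i\setminus x_j$. These elements and their complements, with $0$ and $1$, generate a finite sublattice ${\cal S}$ closed under complement. The sets $x_i\cap{\cal S}$ are prime filters of ${\cal S}$ with the same inclusions as before. For the rest of the proof, sites are formed from prime filters of ${\cal S}$.

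Since ${\cal S}$ is finite, every assignment of signs that satisfies Lemma \ref{sites}(4) comes from an ${\cal S}$-valued valuation. The presence of a sign at $(a,x)$ is expressed by a single premise, namely $(\inn(a)\cln\min x)$ or $(\out(a)\cln\min x^*)$.

Put $k=nm+1$. List the sites $(a,x_i\cap{\cal S})$, atom by atom, as $s_2,\ldots,s_k$, and let $Z$ be the set of them. Only consecutive members of the list can be comparable, so $Z$ has no chain of three elements. Define
\[
(e(s_i),e'(s_i))=\begin{cases}(i-1,\,i)&\text{if $s_i$ is minimal in $Z$},\\ (i,\,i-1)&\text{otherwise.}\end{cases}
\]
On $Z$, the function $e$ preserves order and $e'$ reverses it. We extend them to all sites, keeping these properties. If $s$ lies below no member of $Z$, take the pair $(k,1)$. Otherwise let $e(s)$ be the maximum of $e$, and $e'(s)$ the minimum of $e'$, over the members of $Z$ that are $\leq s$. If there are none, take $(1,k)$.

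We have $e(s)\neq e'(s)$ at every site. The only case to check is that of a site $s\notin Z$ lying below some $s_j$ and above two members of $Z$. These must be $s_{j-1}$ and $s_{j+1}$, both minimal, and then the pair is $(j,j-1)$.

For $1\leq h\leq k+1$, let $C_h[s]$ contain $\inn$ when $h\leq e(s)$, and $\out$ when $h\leq e'(s)$. These valuations descend from $C_1=V_\top$ to $C_{k+1}=V_\bot$. Put $B_1=V_\top$ and $B_h=B_{h-1}*C_h$ for $2\leq h\leq k$. Then $B_h[s]$ is full for $h\leq\min(e(s),e'(s))$, and it is a fixed singleton afterwards. The site $s_i$ loses a sign precisely at $h=i$. Hence $B_1>\cdots>B_k$, and $B_k$ is the only consistent one among them.

For $1\leq i<k$, let the premise $q_i$ express the presence at $s_{i+1}$ of the sign that is lost there. Let $q_k$ express the presence at $s_2$ of the sign that is kept there. Then $B_h$ satisfies $q_i$ if and only if $h\leq i$. Let $P$ consist of the rules
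\[
C_i\lar q_i\qquad(1\leq i\leq k).
\]
We have $T_P(B_h)=C_h$. By Lemma \ref{basic}, each $B_h$ is an s-model, and $B_{h+1}$ is a revision of $B_h$ for $h<k$.

Let $R$ be any revision of $B_h$. Let $j$ be the least index such that $R$ satisfies $q_j$, with $j=k+1$ if there is none. Then $R=B_h*C_j$, so $R$ is ${\cal S}$-valued. Since $R\leq B_h$, we have $j\geq h$. If $j\geq h+2$, then $C_j[s_{h+1}]$ is empty and $R[s_{h+1}]$ is full. So $R$ satisfies $q_h$, contrary to the choice of $j$. Thus $R=B_h$, or $h<k$ and $R=B_{h+1}$.

Finally, let $B_0$ be the least valuation satisfying $q_1$. It has only the sign lost at $s_2$, and only at sites comparable with $s_2$. So it is consistent. It also satisfies no $q_i$ with $i\geq2$. Indeed, $q_k$ concerns the other sign, and the only member of $Z\setminus\{s_2\}$ that can be comparable with $s_2$ is $s_3$, which in that case loses the other sign.

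If a candidate revision of $B_0$ satisfies $q_1$, the necessary change is $V_\top$. Otherwise no rule fires, and the result of the change is $B_0$, which is not the candidate. Hence $B_1$ is the only revision of $B_0$. In particular, $B_0$ is not a model. Every run from $B_0$ to a consistent model therefore passes through all of $B_1,\ldots,B_k$.\eop

\section{Repeating Fitting's revision}\label{fitting}

For linear lattices, Theorem \ref{depth} also gives $d^F_\T(n)$. For the other lattices the answer is very different.

\begin{theorem}\label{fdepth}
Let $\T$ be non-linear.
\begin{enumerate}
\item If $\T$ is finite and $c$ is the number of pairs $\alpha\leq\beta$ in $\T$, then $d^F_\T(n)=\Theta(c^n)$, with constants depending on $\T$. The lower bound holds for runs that start at a consistent valuation, involve no choices, and end in a consistent model.
\item If $\T$ is infinite, then $d^F_\T(n)=\infty$ for all $n\geq5$.
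\end{enumerate}
\end{theorem}

Before proving the theorem, we show that a single program can apply other programs in a prescribed order.

A {\em flowchart} is a finite digraph with a start node and three kinds of nodes. An {\em action} carries a program over the data atoms and has one successor. A {\em test} names a data atom $z$ and has successors for the values $\tv$ and $\fv$. A {\em halting node} has no successor. By inserting empty actions, we may assume that the start node does not halt and that there are no cycles of length 1 or 2.

In an execution $(q_0,D_0),(q_1,D_1),\ldots$, each action replaces the data valuation by an $F$-justified revision with respect to its program. The execution is {\em determinate} if this revision always exists and is unique, and each test finds $\tv$ or $\fv$.

\begin{lemma}\label{flow}
Let $\T$ be non-linear. A flowchart can be translated into a program, with one extra atom per node, that simulates each determinate execution by valuations $W_0,W_1,\ldots$ as follows.
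\begin{enumerate}
\item $W_t$ extends $D_t$ by consistent values and is not a model.
\item If $q_t$ does not halt, then $W_{t+1}$ is the only $F$-justified revision of $W_t$.
\item If $q_t$ halts, then the only $F$-justified revision of $W_t$ is a model that extends $D_t$ by consistent values.
\end{enumerate}
\end{lemma}
Proof. Fix incomparable $p,r\in\T$. This time put $\off=\pr{p,\bar p}$ and $\on=\pr{p\vee r,\bar p\wedge\bar r}$. Both values are consistent, and for either of them, say $\delta$,
\[
\delta*\pr{0,\bar p}=\off,\qquad\delta*\pr{r,0}=\on.
\]
Take an atom $\tau_q$ for each node $q$. The {\em rules of $q$} are the following, each with the added premise $(\inn(\tau_q)\cln p\vee r)$:
\begin{itemize}
\item $(\out(\tau_{q'})\cln\bar p)\lar$, for each predecessor $q'$ of $q$;
\item for an action with successor $q'$, the rules of its program and $(\inn(\tau_{q'})\cln r)\lar$;
\item for a test of $z$ with successors $q'$ and $q''$, the rules $(\inn(\tau_{q'})\cln r)\lar(\inn(z)\cln1)$ and $(\inn(\tau_{q''})\cln r)\lar(\out(z)\cln1)$.
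\end{itemize}
Let $W_t$ extend $D_t$ by making the atoms of $q_{t-1}$ and $q_t$ on, and all others off. For $t=0$, omit all mention of $q_{t-1}$. For $t\geq1$, the valuation $W_t$ violates the rule that switches $q_{t-1}$ off. For $t=0$, it violates the rule that switches $q_1$ on.

Neither $\off$ nor a necessary change satisfies an added premise. So in a revision of $W_t$ only rules of $q_{t-1}$ and $q_t$ can fire. As there are no short cycles, none of these switches $q_t$ off or switches $q_{t-1}$ on. Hence $q_t$ stays on, its rules switch $q_{t-1}$ off, and the rules of $q_{t-1}$ do not survive.

For every candidate with $q_t$ on and $q_{t-1}$ off, the necessary change is that of the rules of $q_t$ without their added premise. These rules carry out the action or the test, switch off the predecessors, and switch on $q_{t+1}$, which is not a predecessor. This proves (2). If $q_t$ halts, they leave only $q_t$ on, and the resulting valuation satisfies all rules.\eop

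Call $\delta=\pr{\alpha,\beta}$ {\em gapless} if it has a sign at every prime filter or, equivalently, if $\bar\beta\leq\alpha$. Then $\gamma*\delta=\delta$ for every $\gamma$. A finite $\T$ has exactly $c$ gapless values, among them the incomparable values $\tv$ and $\fv$. An {\em assignment} has the form $a\cln\delta\lar\mathit{body}$, where $\delta$ is gapless.

\begin{lemma}\label{assign}
Consider a program consisting of assignments, and a valuation $D$. If $D$ satisfies no body, then $D$ is its own unique $F$-justified revision. Suppose instead that $D$ satisfies the body of an assignment of $\delta$ to $a$, that this body does not mention $a$, and that every other body has a premise that fails in $D$ and concerns an atom other than $a$. Then the unique $F$-justified revision of $D$ is obtained by setting $a$ to $\delta$.
\end{lemma}
Proof. In the first case $V_\bot$ is closed for every candidate. In the second case the valuation with $\delta$ at $a$ and $\bot$ elsewhere is closed for every candidate. So a revision agrees with $D$ outside $a$. For each candidate that does so, exactly the given assignment fires.\eop

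\noindent Proof of Theorem \ref{fdepth}. {\em Upper bound in (1).} Let $\mu$ be the number of prime filters. The {\em gap set} of $B$ is the set of sites $s$ with $B[s]=\emptyset$. By Lemma \ref{sites}(2), gap sets can only shrink along a run.

Consider the values of one atom that have a given gap set. The map $\delta\mapsto\top*\delta$ sends them injectively to gapless values, and it misses $\tv$ if the gap set is nonempty. So a gap set involving exactly $j$ atoms belongs to at most $c^{n-j}(c-1)^j$ valuations. For $j\geq1$, a run meets at most $j\mu$ such gap sets, since their sizes are distinct and lie between $1$ and $j\mu$. A shortest run has no repetitions, so the number of its terms is at most
\[
c^n\Bigl(1+\mu\sum_{j\geq1}j\,(1-1/c)^j\Bigr)=c^n\bigl(1+\mu c(c-1)\bigr).
\]

{\em Lower bound in (1).} We implement a stack of capacity $N\geq1$ by a flowchart whose number of nodes does not depend on $N$. The data atoms are a flag $z$ and a tape $a_0,\ldots,a_N$. A tape $\fv^{\,i}\,\tv\,w$, where $w$ is a word of $N-i$ gapless values, represents the stack $w$ with its top on the left. The parity of $i$ is kept in the current node, by using two copies of the flowchart.

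Let $Z_j$ be the list $a_0\cln\fv,\ldots,a_{j-1}\cln\fv$. For gapless $\delta$ and $\varepsilon\in\{0,1\}$, define the programs
\[
\begin{array}{lll}
P_\delta:&a_{j+1}\cln\delta\lar Z_j,\ a_j\cln\tv&(0\leq j<N),\\[2pt]
Q_{\varepsilon,\delta}:&a_j\cln\delta\lar Z_j,\ a_{j+1}\cln\tv&(0\leq j<N,\ j\equiv\varepsilon\bmod2).
\end{array}
\]
If the tape begins with $\fv^{\,i}\,\tv$ and $i<N$, then $P_\delta$ writes $\delta$ into $a_{i+1}$. Lemma \ref{assign} applies because a body with $j<i$ fails at $a_j$, and one with $j>i$ fails at $a_i$. If the tape begins with $\fv^{\,i}\,\gamma\,\tv$ and $i\equiv\varepsilon$, then $Q_{\varepsilon,\delta}$ writes $\delta$ into $a_i$. Here a body with $j\leq i-2$ fails at $a_{j+1}$, and one with $j\geq i+2$ fails at $a_{i+1}$.

On the tape $\fv^{\,i}\,\tv\,w$, a pop is therefore $P_\tv$ followed by $Q_{\varepsilon,\fv}$ with $\varepsilon\equiv i$. A push of $\delta$ is $Q_{\varepsilon,\tv}$ with $\varepsilon\equiv i-1$, followed by $P_\delta$.

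To inspect the stack, we set $z$ to $\fv$, apply assignments of $\tv$ to $z$, and test $z$. The body $a_0\cln\tv$ detects a full stack, and the body $Z_N,a_N\cln\tv$ detects an empty one. The bodies $Z_j,a_j\cln\tv,a_{j+1}\cln\delta$, for $0\leq j<N$, detect whether the top is $\geq\delta$. The answers for all $\delta$ identify the top. In each case at most one body holds, so Lemma \ref{assign} applies.

List the gapless values as $\delta_1,\ldots,\delta_c$. Start with the empty stack and $z=\fv$, and count in base $c$:
\begin{enumerate}
\item Push $\delta_1$ until the stack is full.
\item Pop as long as the stack is nonempty and its top is $\delta_c$.
\item If the stack is empty, halt. Otherwise replace the top $\delta_h$ by $\delta_{h+1}$ and return to step 1.
\end{enumerate}
This execution is determinate, visits all $c^N$ full stacks, and begins and ends with consistent data. By Lemma \ref{flow}, it yields a run without choices that reaches a consistent model only after at least $c^N$ rounds. The number of atoms is $N+n_0$, where $n_0$ depends only on $\T$. Thus $d^F_\T(n)\geq c^{\,n-n_0}$ for $n>n_0$.

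\medskip
{\em Part (2).} Choose distinct $\alpha_0,\ldots,\alpha_N\in\T$. The values $\delta_i=\pr{\alpha_i,\bar\alpha_i}$ are gapless and pairwise incomparable. Take data atoms $a,b$ and a cycle of three actions, with the programs
\[
\{b\cln\delta_{i+1}\lar a\cln\delta_i\ :\ i<N\},\qquad
\{a\cln\delta_i\lar b\cln\delta_i\ :\ i\leq N\},\qquad\emptyset.
\]
Start with $a$ and $b$ equal to $\delta_0$. By Lemmas \ref{flow} and \ref{assign}, we obtain a run without choices, on five atoms, in which $a$ takes the values $\delta_0,\ldots,\delta_N$ in turn. Since $N$ is arbitrary and further atoms may be left unused, the claim follows.\eop

These long runs are not caused by inconsistency. If the counter uses only the digits $\pr{\alpha,\bar\alpha}$, then all valuations in the run are consistent, and it still takes $\Omega(|\T|^n)$ rounds. By contrast, a consistent justified revision is always final \cite[Theorems 5.5 and 5.11]{mpt}.

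The same difference appears in the complexity of reasoning.

\begin{theorem}
Fix a finite $\T$. Consider the problem of deciding, for a finite program and a consistent valuation, whether some run leads from that valuation to a consistent model. For justified revisions the problem is NP-complete. For $F$-justified revisions it is NP-complete if $\T$ is linear, and PSPACE-complete otherwise.
\end{theorem}
Proof. One round can be verified in polynomial time. So for justified revisions the problem is in NP by Theorem \ref{depth}, and for $F$-justified revisions it is in PSPACE by Savitch's theorem.

For NP-hardness, take a CNF formula. Use an atom for each literal $\ell$ and one more atom $z$, all with the initial value $\fv$. With every annotation equal to $1$, take the rules
\[
\inn(\ell)\lar\out(\neg\ell),\qquad\inn(z)\lar\inn(\ell),\inn(\neg\ell),\qquad\out(z)\lar\ ,
\]
and the rule $\inn(z)\lar\out(\ell_1),\ldots,\out(\ell_j)$ for each clause $\ell_1\vee\cdots\vee\ell_j$. Reachable valuations take only the values $\tv$, $\fv$ and $\top$. A consistent model among them gives $z$ the value $\fv$, and so it describes a satisfying assignment. Conversely, the valuation describing a satisfying assignment, with $z$ equal to $\fv$, is a consistent model and a justified revision of the initial valuation. For linear $\T$, this also settles the case of $F$-justified revisions.

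Now let $\T$ be non-linear. A deterministic Turing machine that runs in polynomial space on a given input can be written as a flowchart of polynomial size. The data atoms hold the bits of the tape as $\tv$ and $\fv$, the node records the state and the head position, and the actions are assignments with empty bodies. Let acceptance lead to a halting node, and rejection to a cycle of three empty actions. By Lemma \ref{flow}, a consistent model is reachable if and only if the machine accepts.\eop

\section{Conclusions and further research}

The two semantics of annotated revision programs differ in one detail: whether evidence from the database and evidence from the program may be combined within a premise. Under repetition this detail determines the whole process. When evidence may be combined, revision among s-models is a semi-transitive relation, and on a fixed finite lattice the worst-case number of rounds is linear in the number of atoms. When it may not, two incomparable annotations suffice to simulate any computation in polynomial space.

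Some questions remain. Our realization of a digraph uses exponentially many guard atoms, and we have not determined how few atoms suffice. It would be interesting to compare this number with the representation number of a word-representable graph \cite{hkp}. We also do not know the least $n$ for which $d^F_\T(n)$ is infinite when $\T$ is infinite and non-linear. Finally, Lemma \ref{sites} depends on distributivity, so the non-distributive lattices mentioned in \cite{mpt} would require other methods.

\end{document}
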